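# From Exponential to Finite/Fixed-Time Stability via Local Scaling: A Sharp Threshold for Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially stable optimization algorithm terminates in finite time once its vector field is multiplied by a suitable function of the norm of that field. In a network, no agent knows this norm. We study the modification in which each agent scales its own right-hand side using only the norm of that right-hand side. Consider $N$ agents, maximum degree $\Delta$, and Lyapunov condition number $\kappa$. We prove that power-law gains make every Lipschitz, globally exponentially stable network globally finite/fixed-time stable if their exponents are below a constant multiple of $1/(\kappa\min\{\ln N,\kappa\ln\Delta\})$. This threshold is sharp up to an absolute constant. In particular, one exponent serves bounded-degree networks of every size. We also characterize the gains that work locally for all systems: they are the slowly varying gains that satisfy an integrability condition. Finally, we show that augmented Lagrangian flows allow arbitrary exponents, and we obtain a tuning-free fixed-time algorithm for distributed optimization.

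## I. Introduction

Differential equations have served as models of optimization algorithms since the work of Arrow, Hurwicz, and Uzawa [1]. Non-Lipschitz models can reach a minimizer in finite time. Cortés [2] showed this for two flows,

$$\dot x\in-\nabla f(x)/\|\nabla f(x)\|,\qquad \dot x\in-\operatorname{sign}(\nabla f(x)).\tag{1}$$

The first multiplies all coordinates by one factor. In the second, each coordinate chooses its own.

The first flow has led to a general theory. Continuous and fixed-time variants were developed in [3]–[5]. Ozaslan and Jovanović [6] then showed that any Lipschitz, globally exponentially stable system $\dot x=F(x)$ becomes finite-time stable after multiplication by $\|F(x)\|^{-\lambda}$, $\lambda\in(0,1)$. Under a growth condition on $F$, adding a positive power gives fixed-time stability. Garg [7] has since treated classes of asymptotically stable systems.

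These results use a factor that is common to all coordinates. However, a principal attraction of primal-dual flows [8]–[10] is that they can be run by agents who communicate only with their neighbors. The factor $\|F(x)\|^{-\lambda}$ makes every agent depend on the whole network at every instant.

Modifications that respect the network are known for particular dynamics, including consensus protocols [2], [11], distributed optimization schemes [12], [13], and games that satisfy a small-gain condition [14]. For homogeneous systems, a continuity argument shows that sufficiently small exponents preserve stability [15], with a range that depends on the individual system. To our knowledge, there is no counterpart of [6] for general networks. We therefore ask:

- *Which gains turn an exponentially stable distributed algorithm into a finite/fixed-time stable one when each agent scales only its own dynamics?*

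A common factor changes only the speed along trajectories, whereas local factors change the trajectories themselves. Even constant unequal gains can destabilize a linear system [16]. Here the ratios between gains are unbounded, and the available Lyapunov function need not reflect the graph in any way.

We show that exponential stability nevertheless suffices, and we determine the critical exponent of power-law gains up to an absolute constant (Theorems 1 and 2). We then identify all gains that give local finite-time stability without any knowledge of the system (Theorem 3). No power law does so, but $1+\ln^2 s$ does. For the primal-dual flows considered in [6], we remove the restriction on exponents altogether (Theorem 4).

Section II formulates the problem and collects preliminary facts. Section III contains the results for general networks, and Section IV treats primal-dual algorithms. Section V gives two examples, and Section VI offers concluding remarks.

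## II. Problem formulation and background

Let $N\ge2$ agents occupy the nodes of an undirected graph with distance $d(i,j)$ and degrees at most $\Delta$, where $\Delta\ge2$. Agent $i$ has state $x_i\in\mathbb R^{n_i}$, and

$$\dot x_i=F_i(x),\qquad F(0)=0,\tag{2}$$

where $F_i$ depends only on those $x_j$ with $d(i,j)\le1$. All norms are Euclidean, and $F$ is globally Lipschitz with modulus $L$.

For a set $S$ of agents, $x_S$ is obtained from $x$ by setting the blocks outside $S$ to zero, and $S^+$ consists of $S$ and its neighbors. Since $F(x)_S=F(x_{S^+})_S$,

$$\|(F(x)-F(y))_S\|\le L\|(x-y)_{S^+}\|.\tag{3}$$

A *gain* is a continuous function $\sigma:(0,\infty)\to(0,\infty)$ with $s\sigma(s)\to0$ as $s\to0$. The *locally scaled system* is

$$\dot x_i=\Phi(F_i(x)),\qquad \Phi(v):=\sigma(\|v\|)v,\quad\Phi(0):=0.\tag{4}$$

It uses the same states and the same communication as (2). Its right-hand side is continuous, so solutions exist. We do not assume that they are unique, and all our stability statements apply to every solution.

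### A. Exponential stability

The origin of (2) is globally exponentially stable if $\|x(t)\|\le Me^{-\rho t}\|x(0)\|$ along all solutions, for some $M\ge1$ and $\rho>0$. A *certificate* with positive parameters $(k,a)$ is a $k$-Lipschitz function $U$ such that

$$U(0)=0,\qquad U(x)\ge\|x\|,\qquad U(x(t))\le e^{-at}U(x(0))$$

along the solutions of (2). Its *condition number* is

$$\kappa:=kL/a.$$

For example, let a quadratic form $V$ satisfy $k_1\|x\|^2\le V\le k_2\|x\|^2$ and $\dot V\le-k_3\|x\|^2$. Then $\sqrt{V/k_1}$ is a certificate with $k=\sqrt{k_2/k_1}$ and $a=k_3/(2k_2)$.

Lemma 1 is a form of the classical converse theorem [17].

**Lemma 1.** *The origin of (2) is globally exponentially stable if and only if a certificate exists. For any certificate and any absolutely continuous curve $y$, at almost every time and for all $\gamma>0$,*

$$\tfrac{d}{dt}U(y)\le-a\gamma U(y)+k\|\dot y-\gamma F(y)\|.\tag{5}$$

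*Moreover, $a\le L$, $1\le k\le\kappa$, and*

$$(L/\kappa)\,U(x)\le\|F(x)\|\le L\|x\|.\tag{6}$$

*Proof.* A certificate gives $\|x(t)\|\le ke^{-at}\|x(0)\|$. Comparison with $\|x(t)\|\ge e^{-Lt}\|x(0)\|$ yields $k\ge1$ and $a\le L$.

Conversely, let $\varphi_t$ be the flow of (2) and set $U(x)=\sup_{t\ge0}e^{\rho t/2}\|\varphi_t(x)\|$. The supremum may be restricted to $t\le2\rho^{-1}\ln M$. Hence $U$ is a certificate with $a=\rho/2$ and $k=M^{1+2L/\rho}$.

To obtain (5), let $\delta\downarrow0$ in

$$U(y(t+\delta))\le e^{-a\gamma\delta}U(y(t))+k\|y(t+\delta)-\varphi_{\gamma\delta}(y(t))\|.$$

A constant curve in (5) gives the first inequality in (6). ∎

### B. Finite- and fixed-time stability

The origin is *locally finite-time stable* if it is Lyapunov stable and every solution that starts near it reaches it in finite time [18]. The property is *global* if this holds for all initial conditions. We write $T(x(0))$ for the settling time. The origin is *fixed-time stable* if, in addition, $\bar T:=\sup_xT(x)$ is finite [19].

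### C. Gains

We say that $\sigma$ has *exponent* $\lambda$ if

$$|\ln\sigma(s)-\ln\sigma(r)|\le\lambda|\ln s-\ln r|\qquad\text{for all }r,s>0.$$

If $\lambda\le1$, then $s\sigma(s)$ is nondecreasing. The main example is the *power gain*

$$\sigma(s)=\eta_1s^{-\lambda_1}+\eta_2s^{\lambda_2},\qquad \eta_1,\lambda_2>0,\quad \eta_2\ge0,\quad\lambda_1\in(0,1).\tag{7}$$

Its exponent is $\lambda=\max\{\lambda_1,\lambda_2\}$ if $\eta_2>0$, and $\lambda=\lambda_1$ otherwise.

Lemma 2 compares $\Phi$ with a linear map. The comparison is possible because a block with a very different gain must be small.

**Lemma 2.** *Let $0<\varepsilon\le1/2$ and $w,\gamma>0$. Suppose that*

$$|\ln(\sigma(s)/\gamma)|\le\varepsilon\,(1+\ln(w/s))\qquad\text{for }0<s\le w.$$

*Then $\|\Phi(v)-\gamma v\|\le3\varepsilon\gamma w$ whenever $\|v\|\le w$. The hypothesis holds if $\sigma$ has exponent $\lambda\le\varepsilon$ and $|\ln(\sigma(w)/\gamma)|\le\varepsilon$.*

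*Proof.* Let $\theta=\|v\|/w$. Concavity gives $\theta^{1-\varepsilon}\le\theta+\varepsilon$, so

$$\frac{\|\Phi(v)-\gamma v\|}{\gamma w}\le e^\varepsilon\theta^{1-\varepsilon}-\theta\le e^\varepsilon-1+\varepsilon e^\varepsilon\le3\varepsilon.$$

The last assertion follows from the triangle inequality. ∎

## III. Main results

The global behavior of (4) is governed by

$$\Lambda:=\max\left\{\frac1{\kappa\ln N},\ \frac1{\kappa^2\ln\Delta}\right\}.\tag{8}$$

Theorem 1 shows that exponents below a small multiple of $\Lambda$ always work. Theorem 2 shows that exponents above a large multiple of $\Lambda$ can fail. Theorem 3 treats the case in which nothing is known about the system.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let (2) have a certificate with parameters $(k,a)$, let $\sigma$ have exponent $\lambda\le c\Lambda$, and set $\Theta=Ck^2/a$. Then every solution of (4) extends to $[0,\infty)$ and satisfies*

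$$\|x(t)\|^2+L\int_0^t\Psi(x)\,d\tau\le L\Theta\|x(0)\|^2,\qquad \Psi(x):=\sum_i\sigma(L\|x_i\|)\|x_i\|^2.\tag{9}$$

*For the power gain (7), the origin is globally finite-time stable, with*

$$T(x(0))\le\frac{2\Theta L^{\lambda_1}}{\eta_1\lambda_1}\|x(0)\|^{\lambda_1}.\tag{10}$$

*If $\eta_2>0$, it is fixed-time stable, with*

$$\bar T\le\Theta\left(\frac2{\eta_1\lambda_1}+\frac2{\eta_2\lambda_2}+\frac{\ln N}{\min\{\eta_1,\eta_2\}}\right).\tag{11}$$

The first term in (8) follows from a perturbation argument. For the second, we do not differentiate $U$ along solutions of (4). Instead, we cover a solution by space-time windows on which the relevant gains are almost constant, and we apply $U$ to an auxiliary trajectory in each window. The argument borrows three ideas: freezing slowly varying coefficients [20], slowly varying majorants in the spirit of frequency envelopes [21], and propagation estimates of Lieb–Robinson type [22].

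*Proof.* We first prove (9) on an arbitrary compact interval of existence $I=[0,t_*]$. This also rules out finite escape.

Replacing $F$, $a$, and $\sigma(s)$ by $F/L$, $a/L$, and $L\sigma(Ls)$ changes neither (4) nor (9). Thus, in Steps 1–5, we take $L=1$, so that $a\le1$ and $\kappa=k/a$. We write $\psi(s)=s^2\sigma(s)$, with $\psi(0)=0$. The letter $C$ denotes absolute constants.

*Step 1: The case $\lambda\le1/(18\kappa\ln N)$.* For $x\ne0$, apply Lemma 2 to each block with

$$\gamma=\sigma(\|F(x)\|),\qquad w_i=\max\{\|F_i(x)\|,\|F(x)\|/\sqrt N\},\qquad\varepsilon=2\lambda\ln N.$$

Since $\sum_iw_i^2\le2\|F(x)\|^2$, we obtain $\|\dot x-\gamma F(x)\|\le9\lambda(\ln N)\gamma U$. Then (5) gives $\frac d{dt}U^2\le-a\gamma U^2$. By Hölder's inequality and (6),

$$\Psi(x)\le N^{\lambda/2}\sigma(\|x\|)\|x\|^2\le N^{\lambda/2}\kappa^\lambda\gamma U^2\le2\gamma U^2.$$

Integration proves (9).

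In Steps 2–5, we assume instead that $\lambda\le c/(\kappa^2\ln\Delta)$. Set $h=2+\ln\Delta\le4\ln\Delta$. For small $c$, we have $\lambda h\le1$.

*Step 2: A slowly varying envelope.* Fix $\delta>0$ and let $u_j(\tau)=\max\{\|x_j(\tau)\|,\delta\}$. For $j$ in the connected component of $i$, define

$$b_{ij}(t,\tau)=e^{d(i,j)}+\sigma(u_j(\tau))|t-\tau|,\qquad P_{ij}(t,\tau)=u_j(\tau)\,b_{ij}(t,\tau)^{-h}.$$

The envelope, its level, and its gain are

$$m_i(t)=\max_{j,\ \tau\in I}P_{ij}(t,\tau),\qquad \ell_i=h^{-1}\ln m_i,\qquad\gamma_i=\sigma(m_i).$$

They satisfy

$$\|x_i\|\le m_i,\qquad|\ell_i-\ell_j|\le1\ \text{ if }d(i,j)\le1,\qquad|\dot\ell_i|\le\gamma_i\ \text{ a.e.}\tag{12}$$

The first two properties follow from the definition. For the third, $b_{ij}\ge1$ and $\lambda h\le1$ give

$$h^{-1}|\partial_t\ln P_{ij}|=\sigma(u_j)/b_{ij}\le\sigma(P_{ij}).$$

Thus $\Gamma(P_{ij})$ is $1$-Lipschitz in $t$, where $\Gamma(p)=\int_1^p ds/(hs\sigma(s))$. Since $\Gamma$ is increasing, $\Gamma(m_i)$ is also $1$-Lipschitz, which proves the third property.

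We next bound the size of the envelope. Let $G_{ij}=\psi(P_{ij})$, so that $G_{ij}\le\psi(u_j)b_{ij}^{-h}$. At most $\Delta^r$ agents lie at distance $r$ from $j$. Hence, for fixed $j$ and $\tau$,

$$\sum_i\int_{\mathbb R}G_{ij}\,dt\le\frac{2u_j^2}{h-1}\sum_{r\ge0}\Delta^re^{-r(h-1)}\le\frac{Cu_j^2}{h}.\tag{13}$$

Also, $|\partial_\tau\ln P_{ij}|\le(1+\lambda h)|\dot u_j|/u_j+h\sigma(u_j)$, and therefore

$$|\partial_\tau G_{ij}|\le3hG_{ij}\big(|\dot u_j|/u_j+\sigma(u_j)\big).\tag{14}$$

Now use

$$\psi(m_i(t))\le\sum_j\Big(G_{ij}(t,0)+\int_I|\partial_\tau G_{ij}(t,\tau)|\,d\tau\Big).$$

Sum over $i$, integrate over $t$, and apply (13) and (14). Since $u_j|\dot u_j|\le\|x_j\|\|\dot x_j\|$ almost everywhere, we obtain

$$\int_I\sum_i\psi(m_i)\,dt\le C(R+\mathcal Q),\tag{15}$$

where

$$R=\|x(0)\|^2+N\delta^2+Nt_*\psi(\delta),\qquad \mathcal Q=\int_I\sum_i\big(\|x_i\|\|\dot x_i\|+\psi(\|x_i\|)\big)dt.$$

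*Step 3: Reduction to a weighted estimate.* Set $w_i=\max\{m_i,\|F_i(x)\|\}$ and introduce the finite quantities

$$\mathcal D=\int_I\sum_i\gamma_i\|x_i\|^2dt\ \le\ \mathcal M=\int_I\sum_i\gamma_iw_i^2\,dt.$$

By (3) and (12), $\|F_i(x)\|\le\sqrt{\Delta+1}\,e^hm_i$, so

$$m_i\le w_i\le e^{2h}m_i.\tag{16}$$

Consequently, $\|\dot x_i\|\le\sigma(w_i)w_i\le e^2\gamma_iw_i$. We also have $\psi(\|x_i\|)\le\|x_i\|\gamma_im_i$. The Cauchy–Schwarz inequality gives

$$\mathcal Q\le C\sqrt{\mathcal D\mathcal M}.\tag{17}$$

At a fixed time, partition the agents into layers $Z_l=\{i:l\le\ell_i<l+1\}$, $l\in\mathbb Z$. By (12), $Z_l^+\subset Z_{l-1}\cup Z_l\cup Z_{l+1}$. On this union, the gains $\gamma_i$ differ by a factor of at most $e^3$. Applying (3) to each layer and summing yields

$$\sum_i\gamma_i\|F_i(x)\|^2\le3e^3\sum_i\gamma_i\|x_i\|^2.$$

Together with (15) and (17), this gives $\mathcal M\le C(R+\sqrt{\mathcal D\mathcal M}+\mathcal D)$. Hence

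$$\mathcal M\le C_0(R+\mathcal D)\tag{18}$$

for an absolute constant $C_0\ge1$. It remains to bound $\mathcal D$.

*Step 4: Decay in one window.* Choose

$$H=a^{-1}\ln(288C_0k^2)\ge1,\qquad K=\lceil10H\rceil,\qquad\varepsilon=5\lambda hK.$$

Since $\ln^3(288C_0k^2)\le Ck^2$, we have $k^2\varepsilon^2H/a\le C(\lambda\kappa^2\ln\Delta)^2$. Thus, for sufficiently small $c$,

$$72k^2e^{-aH}+432k^2\varepsilon^2H/a\le1/(2C_0).\tag{19}$$

In particular, $\varepsilon\le1/2$.

Fix a level $s\in\mathbb R$ and a time $t\in I$, and set

$$\sigma_s=\sigma(e^{hs}),\quad t'=\max\{0,t-H/\sigma_s\},\quad S_r=\{i:|\ell_i(t)-s|\le r\},\quad S=S_{2K}.$$

Observe that

$$\sigma_s/2\le\gamma_i\le2\sigma_s\qquad\text{whenever }|\ell_i-s|\le3K.\tag{20}$$

By (12) and (20), a level moves by at most $2H<K$ during $[t',t]$ as long as it stays in this range. Arguing backward from $t$, we conclude that $|\ell_i(\tau)-s|\le3K$ for all $i\in S$ and $\tau\in[t',t]$.

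Define

$$X_s(\tau)=\!\!\sum_{|\ell_i(\tau)-s|\le3K}\!\!\|x_i(\tau)\|^2,\qquad W_s(\tau)=\!\!\sum_{|\ell_i(\tau)-s|\le3K}\!\!w_i(\tau)^2,\qquad J=\sigma_s\int_{t'}^tW_s\,d\tau.$$

On $[t',t]$, we have $\|x_S\|^2\le X_s\le W_s$. By (16), each $i\in S$ satisfies $|\ln(\sigma(w_i)/\sigma_s)|\le\lambda h(3K+2)\le\varepsilon$. Lemma 2 therefore bounds the mismatch $p=\dot x-\sigma_sF(x)$ by

$$\|p_S\|^2\le9\varepsilon^2\sigma_s^2W_s.$$

Let $y$ solve the following equation on the whole network:

$$\dot y=\sigma_sF(y)+p_S,\qquad y(t')=x_S(t').$$

By (5) and Young's inequality, $\frac d{d\tau}U(y)^2\le-a\sigma_sU(y)^2+k^2\|p_S\|^2/(a\sigma_s)$. Hence

$$\|y(\tau)\|^2\le k^2e^{-a\sigma_s(\tau-t')}X_s(t')+9k^2\varepsilon^2J/a,\qquad\tau\in[t',t].\tag{21}$$

The difference $z=x-y$ satisfies $z_S(t')=0$ and $\dot z_S=\sigma_s(F(x)-F(y))_S$. Since $S_r^+\subset S_{r+1}$, (3) implies

$$\|z_{S_r}(\tau)\|\le\sigma_s\int_{t'}^\tau\|z_{S_{r+1}}\|,\qquad r=K,\dots,2K-1.$$

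Iterating these $K$ inequalities gives

$$\|z_{S_K}(t)\|\le\frac{H^{K-1}}{(K-1)!}\,\sigma_s\int_{t'}^t\|z_S\|\,d\tau.$$

The prefactor is at most $e^{-9H}$, because $K-1\ge9H$ and $n!\ge(n/e)^n$. By the Cauchy–Schwarz inequality,

$$\|z_{S_K}(t)\|^2\le2He^{-18H}\Big(J+H\max_{[t',t]}\|y\|^2\Big)\le e^{-2H}\Big(J+\max_{[t',t]}\|y\|^2\Big).$$

Combining this with (21) and $e^{-2H}\le e^{-a\sigma_s(t-t')}$, we arrive at

$$\|x_{S_K}(t)\|^2\le4k^2e^{-a\sigma_s(t-t')}X_s(t')+\big(36k^2\varepsilon^2/a+2e^{-2H}\big)J.\tag{22}$$

*Step 5: Summation over windows.* Multiply (22) by $\sigma_s$ and integrate over $t\in I$ and $s\in\mathbb R$. Fubini's theorem and (20) give the following bounds.

- The left side is at least $K\mathcal D$.
- For $t<H/\sigma_s$, we have $t'=0$. Since $\int X_s(0)\,ds=6K\|x(0)\|^2$, the first term on the right contributes at most $24Kk^2R/a$.
- For $t\ge H/\sigma_s$, that term contributes at most $4k^2e^{-aH}\iint\sigma_sX_s\le48Kk^2e^{-aH}\mathcal D$.
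- For the last term, $\iint\sigma_sJ\le H\iint\sigma_sW_s\le12KH\mathcal M$.

Divide by $K$, and use $\mathcal D\le\mathcal M$ and $He^{-2H}\le k^2e^{-aH}$. By (18) and (19),

$$\mathcal D\le\frac{24k^2}{a}R+\Big(72k^2e^{-aH}+\frac{432k^2\varepsilon^2H}{a}\Big)\mathcal M\le\frac{24k^2}{a}R+\frac{R+\mathcal D}{2}.$$

Thus $\mathcal D\le49k^2R/a$, and (17) and (18) give $\mathcal Q\le Ck^2R/a$. The left side of (9) at $t_*$ is at most $\|x(0)\|^2+2\mathcal Q$. Letting $\delta\to0$ proves (9).

*Step 6: Settling times.* We return to general $L$. Lyapunov stability follows from (9). Define $r\ge0$ by

$$r(t)^2=\frac{L^2}{\Theta}\int_t^\infty\Psi(x)\,d\tau.$$

Applying (9) from time $t$ gives $r(t)\le L\|x(t)\|$. For the gain (7), we have $\sigma\ge\min\{\eta_1,\eta_2\}$. Moreover,

$$\sum_i\|x_i\|^{2-\lambda_1}\ge\|x\|^{2-\lambda_1},\qquad\sum_i\|x_i\|^{2+\lambda_2}\ge N^{-\lambda_2/2}\|x\|^{2+\lambda_2}.$$

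Consequently, as long as $r>0$,

$$\dot r\le-\frac r{2\Theta}\max\Big\{\eta_1r^{-\lambda_1},\ \min\{\eta_1,\eta_2\},\ \eta_2(r/\sqrt N)^{\lambda_2}\Big\}.$$

Once $r$ vanishes, $x$ remains at the origin. The first entry of the maximum gives (10). Using the three entries on $(0,1]$, $[1,\sqrt N]$, and $[\sqrt N,\infty)$, respectively, gives (11). ∎

**Remark 1.** Neither the condition $\lambda\le c/(\kappa^2\ln\Delta)$ nor the bounds (9) and (10) involve $N$. For a quadratic Lyapunov function, (10) is within a factor $Ck^2$ of the centralized bound in [6, Thm. 1]. The term $\ln N$ in (11) cannot be removed; see Section V.

We next show that (8) has the correct dependence on all three parameters. The counterexample sends a signal along two routes whose outputs cancel in (2). One route spreads the signal over many agents. Local scaling detunes that route and destroys the cancellation.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge8$, $\Delta\ge4$, and $\kappa\ge C$, and let the power gain (7) have exponent $\lambda\in[C\Lambda,1)$. Then there is a linear network (2) with $N$ agents, degrees at most $\Delta$, and a certificate with condition number at most $\kappa$, for which (4) has a nonconstant periodic solution.*

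*Proof.* We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i=\sqrt{-1}$.

*Step 1: The network.* Take $a\in(0,1/8]$ and integers $b\ge2$ and $1\le K\le1/a$. Identify the leaves of two complete $b$-ary trees of depth $K$, as in [23]. The resulting graph has layers $l=0,\dots,2K$, and layer $l$ contains $N_l=b^{\min\{l,2K-l\}}$ agents. Each has a state in $\mathbb C$, and $v_l\in\mathbb C^{N_l}$ collects the states in layer $l$.

Let $Q_l$ be $b^{-1/2}$ times the adjacency matrix from layer $l-1$ to layer $l$, and let $e_l=N_l^{-1/2}\mathbf 1$. Then $\|Q_l\|=1$ and $Q_le_{l-1}=e_l$.

Add one agent with state $u=(u_0,\dots,u_{2K})\in\mathbb C^{2K+1}$. Set $\omega_K=\sqrt a$, $\omega_l=1$ for $l\ne K$, and $\alpha_l=\mathrm i-a-\omega_l^2$. For $\beta\in\mathbb C$ with $|\beta|\le30$, define $\dot x=Ax$ by

$$\begin{aligned}\dot u_0&=\alpha_0u_0+\beta(v_{2K}-u_{2K}),&\dot u_l&=\alpha_lu_l+\omega_l\omega_{l-1}u_{l-1},\\ \dot v_0&=\alpha_0v_0+\beta(v_{2K}-u_{2K}),&\dot v_l&=\alpha_lv_l+\omega_l\omega_{l-1}Q_lv_{l-1},\end{aligned}$$

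where $1\le l\le2K$. The degrees are at most $b+2$, and $\|A\|$ is bounded by an absolute constant.

The differences $w_l=v_l-u_le_l$ obey the equations for $v_l$ with the feedback term removed. Applying Young's inequality to consecutive layers gives

$$\tfrac d{dt}\|w\|^2\le-2a\|w\|^2-|w_{2K}|^2,\qquad\tfrac d{dt}\|u\|^2\le-2a\|u\|^2+|\beta|^2|w_{2K}|^2.$$

Hence $U=\sqrt{3(\|u\|^2+900\|w\|^2)}$ is a certificate with rate $a$. Its condition number is at most $C_1/a$ for an absolute constant $C_1\ge1$.

*Step 2: A periodic solution.* Assume that

$$\lambda K\ln b\ge32a.\tag{23}$$

Let $\phi(s)=s\sigma(s)$. For $r>0$, define $\zeta_r(\theta)=\phi^{-1}(\theta\phi(r))/(r\theta)$, so that $\zeta_r(1)=1$. If $\xi$ has nonzero blocks, then $x(t)=re^{\mathrm i\sigma(r)t}\xi$ solves (4) precisely when

$$(A\xi)_j=\mathrm i\,\zeta_r(\|\xi_j\|)\,\xi_j\qquad\text{for every agent }j.\tag{24}$$

We construct $\xi=(u,v)$ with $v_l=\nu_le_l$. For now, replace the feedback term by a constant $p>0$, and consider

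$$\begin{aligned}(a+\omega_l^2)\,u_l&=\omega_l\omega_{l-1}u_{l-1},\\ \Big(a+\omega_l^2+\mathrm i\big(\zeta_r(|\nu_l|/\sqrt{N_l})-1\big)\Big)\nu_l&=\omega_l\omega_{l-1}\nu_{l-1},\end{aligned}\tag{25}$$

where both right sides equal $p$ for $l=0$.

The first recursion gives positive $u_l$, and we choose $p$ so that $\|u\|=1$. In the second, the modulus of the left side depends continuously on $|\nu_l|$ and runs from $0$ to $\infty$. We can therefore choose first the modulus and then the phase of $\nu_l$ to solve it. Comparing the recursions shows that $|\nu_l|/u_l$ is at most one and nonincreasing in $l$.

We now choose $r$. If $\lambda=\lambda_1$, let $r\to0$; then $\zeta_r(\theta)\to\theta^{\lambda/(1-\lambda)}$. Otherwise let $r\to\infty$; then $\zeta_r(\theta)\to\theta^{-\lambda/(1+\lambda)}$. The convergence is uniform on

$$\Omega=\big[u_K/(2\sqrt{N_K}),\ 1/\sqrt{N_K}\big],$$

an interval that does not depend on $r$. By (23), both limits differ from one on $\Omega$ by at least

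$$1-N_K^{-\lambda/4}\ge1-e^{-8a}>4a.$$

Fix $r$ such that $|\zeta_r-1|\ge4a$ on $\Omega$.

If $|\nu_K|>u_K/2$, then $|\nu_K|/\sqrt{N_K}\in\Omega$, and (25) gives the contradiction

$$|\nu_K|/u_K\le2a/\sqrt{4a^2+16a^2}<1/2.$$

Therefore $|\nu_{2K}|\le u_{2K}/2$. Since $u_{2K}=\frac p2(1+a)^{-2K}\ge p/(2e^2)$, the number

$$\beta=p/(\nu_{2K}-u_{2K})$$

satisfies $|\beta|\le4e^2<30$. With this choice, the feedback term equals $p$, and (25) implies (24).

*Step 3: Parameters.* For $\kappa\ge8C_1$, take

$$a=C_1/\kappa,\qquad b=\min\{\Delta-2,\lfloor N/4\rfloor\},\qquad K=\min\{\lfloor1/a\rfloor,\lfloor\log_b(N/4)\rfloor\}.$$

The network has at most $3b^K\le N$ agents. Add isolated agents with $\dot x_j=-x_j$ until there are $N$, and add their squared norms to $U^2$. Finally,

$$K\ln b\ge\tfrac12\min\{a^{-1}\ln b,\ \ln(N/4)\}\ge c'\min\{\kappa\ln\Delta,\ \ln N\}$$

for an absolute constant $c'>0$. Thus $\lambda\ge C\Lambda$ implies (23) when $C$ is sufficiently large. ∎

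A power gain must therefore be adapted to the system. Theorem 3 identifies the gains that need no such adaptation near the equilibrium.

**Theorem 3.** *For a gain $\sigma$, the following are equivalent.*

*(i) For every globally exponentially stable network (2), the origin of (4) is locally finite-time stable.*

*(ii) The gain satisfies*

$$\lim_{s\to0}\frac{\sigma(\theta s)}{\sigma(s)}=1\ \text{ for all }\theta\in(0,1),\qquad\int_0^1\frac{ds}{s\sigma(s)}<\infty.\tag{26}$$

*Proof.* Assume (ii). The first condition in (26) says that $\sigma$ is slowly varying at zero. By Potter's bound [24, Thm. 1.5.6], for each $\varepsilon>0$ there is $r_0>0$ such that

$$|\ln(\sigma(s)/\sigma(w))|\le\varepsilon(1+\ln(w/s)),\qquad0<s\le w\le r_0.$$

Take $\varepsilon=1/(6\kappa\sqrt N)$. Near the origin, apply Lemma 2 to every block with $w=\|F(x)\|$ and $\gamma=\sigma(w)$. Then (5) gives $\dot U\le-\frac a2\sigma(\|F(x)\|)U$.

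By (6) and Potter's bound, $\sigma(\|F(x)\|)/\sigma(U(x))\to1$ as $x\to0$. Hence $\dot U\le-\frac a4U\sigma(U)$ on a small sublevel set of $U$. The integral condition now gives (i).

Conversely, assume (i). The system $F(x)=-x$ shows that the integral is finite. Suppose that the limit condition fails for some $\theta$. By the intermediate value theorem, there are a positive number $\gamma\ne1$ and sequences $r_l\to0$ and $\theta_l\in[\theta,1]$ such that

$$\sigma(\theta_lr_l)=\gamma\sigma(r_l).$$

Passing to a subsequence, we may assume that $\theta_l\to\theta_\infty$.

Consider two adjacent agents with states in $\mathbb C$. The vectors $v=(1,\gamma)$ and $w=(\mathrm i,\mathrm i)$ form a basis of $\mathbb C^2$. Define $B$ by $Bv=w$ and $Bw=-2v-3w$. Its eigenvalues are $-1$ and $-2$. For $l\le\infty$, let $D_l=\operatorname{diag}(1,\theta_l)$ and $A_l=D_lBD_l^{-1}$. Substitution shows that

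$$x(t)=r_le^{\mathrm i\sigma(r_l)t}A_l^{-1}(1,\theta_l)$$

solves (4) for $F(x)=A_lx$. This periodic solution has constant norm $R_l$, and $R_l\to0$. After passing to a further subsequence, $R_{l+1}<R_l/4$.

Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ supported in $[1/2,2]$, with $\chi(1)=1$, and set

$$F(x)=A_\infty x+\sum_{l\ge l_0}\chi(\|x\|/R_l)(A_l-A_\infty)x.$$

The summands are uniformly Lipschitz and have disjoint supports, so $F$ is Lipschitz. Moreover,

$$\|F(x)-A_\infty x\|\le\sup_{l\ge l_0}\|A_l-A_\infty\|\,\|x\|.$$

For large $l_0$, a quadratic Lyapunov function for $A_\infty$ therefore proves global exponential stability. However, $F(x)=A_lx$ when $\|x\|=R_l$. Thus (4) has periodic solutions arbitrarily close to the origin, contradicting (i). ∎

**Remark 2.** The gain $\sigma(s)=1+\lambda^2\ln^2s$ satisfies (26) for every $\lambda>0$ and has exponent $\lambda$. It thus always gives local finite-time stability. When $\lambda\le c\Lambda$, it also gives global fixed-time stability. Indeed, $\Psi(x)\ge N^{-\lambda/2}\sigma(L\|x\|)\|x\|^2$, so Step 6 in the proof of Theorem 1 yields $\dot r\le-N^{-\lambda/2}r\sigma(r)/(2\Theta)$. Integration gives $\bar T\le2\pi\Theta N^{\lambda/2}/\lambda$.

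In summary, the global norm in [6] can be replaced by local norms in every exponentially stable network. The price is a restriction on how quickly the gain varies, and Theorems 2 and 3 show that this restriction is necessary.

## IV. Application to optimization

Section III requires no convexity. We now show that the structure of augmented Lagrangian flows removes the restriction on exponents and allows nonunique solutions.

Let $z=(x,y)$ collect the primal and dual variables, and partition each of $x$ and $y$ into arbitrary blocks. Block $i$ evolves according to

$$\dot z_i=\Phi_i(F_i(z)),\qquad\Phi_i(v)=\big(\eta_{1i}\|v\|^{-\lambda_1}+\eta_{2i}\|v\|^{\lambda_2}\big)v,\tag{27}$$

where $\lambda_1\in(0,1)$, $\lambda_2>0$, and each block chooses its own $\eta_{1i},\eta_{2i}>0$.

Write $\delta$ for the increment of a quantity between two arbitrary points. We assume that, for some matrix $B$ and some $\ell>0$,

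$$\|\delta F+(B^T\delta y,0)\|^2\le-\ell\,\langle\delta F,\delta z\rangle.\tag{28}$$

This implies that $F$ is Lipschitz and that $-F$ is monotone. We also assume that $E=F^{-1}(0)$ is nonempty and that, for some $m>0$,

$$\|F(z)\|\ge m\operatorname{dist}(z,E)\qquad\text{for all }z.\tag{29}$$

By (6), condition (29) holds whenever $\dot z=F(z)$ has a globally exponentially stable equilibrium.

**Theorem 4.** *Under (28) and (29), there is $\bar T<\infty$ such that every solution of (27) reaches a point of $E$ by time $\bar T$ and remains there. Every point of $E$ is Lyapunov stable.*

*Proof.* In this proof, $C$ may depend on the problem and the gains, but not on the solution. Let $v(t)=F(z(t))$ and $\sigma_0(r)=r^{-\lambda_1}+r^{\lambda_2}$. We use the Persidskii-type function [16]

$$V=\sum_i\left(\frac{\eta_{1i}\|v_i\|^{2-\lambda_1}}{2-\lambda_1}+\frac{\eta_{2i}\|v_i\|^{2+\lambda_2}}{2+\lambda_2}\right),$$

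which is bounded above and below by positive multiples of $\|v\|^2\sigma_0(\|v\|)$. By (28), almost everywhere,

$$\dot V=\langle\dot z,\dot v\rangle\le-\ell^{-1}\|\dot v+(B^T\dot y,0)\|^2.\tag{30}$$

Thus $\|v(t)\|\le C\|v(t_0)\|$ for $t\ge t_0$, and solutions exist for all time.

We claim that there is $H$ such that, starting from any value $r>0$, the norm $\|v\|$ reaches $r/2$ within time $H/\sigma_0(r)$.

Suppose otherwise. Then, for each $n$, there is a solution with $r_n=\|v_n(0)\|$ and $\|v_n\|>r_n/2$ on $[0,n^2/\sigma_0(r_n)]$. Divide this interval into $n$ equal parts. On one of them, starting at $t_n$, the function $V$ decreases by at most $Cr_n^2\sigma_0(r_n)/n$.

Let $z_n^\star\in E$ be nearest to $z_n(t_n)$. For $0\le\tau\le n$, put

$$\hat z_n(\tau)=\frac{z_n(t_n+\tau/\sigma_0(r_n))-z_n^\star}{r_n},\qquad\hat v_n(\tau)=\frac{v_n(t_n+\tau/\sigma_0(r_n))}{r_n}.$$

Then $1/2\le\|\hat v_n\|\le C$. Condition (29) gives $\|\hat z_n(0)\|\le C$, monotonicity gives $\langle\hat v_n,\hat z_n\rangle\le0$, and (30) gives

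$$\int_0^n\|\hat v_n'+(B^T\hat y_n',0)\|^2d\tau\le C/n.\tag{31}$$

Furthermore, with $\theta_n=r_n^{-\lambda_1}/\sigma_0(r_n)\in[0,1]$,

$$\hat z_{n,i}'=\big(\theta_n\eta_{1i}\|\hat v_{n,i}\|^{-\lambda_1}+(1-\theta_n)\eta_{2i}\|\hat v_{n,i}\|^{\lambda_2}\big)\hat v_{n,i}.\tag{32}$$

The curves $\hat z_n$ and $\hat v_n$ are therefore uniformly Lipschitz. Along a subsequence, $\theta_n\to\theta$, and the curves converge locally uniformly to $\hat z$ and $\hat v$ on $[0,\infty)$. The limit satisfies (32) with $\theta$ in place of $\theta_n$.

By (31), $\hat v+(B^T\hat y,0)$ is constant. Hence the dual part of $\hat v$ is constant, and (32) shows that $\hat y$ is affine in $\tau$. The primal part of $\hat v$ is then affine and bounded, so it is also constant. Since $\hat v\ne0$, (32) implies $\langle\hat v,\hat z(\tau)\rangle\to+\infty$. This contradicts $\langle\hat v,\hat z\rangle\le0$ and proves the claim.

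Repeated halving shows that $v$ vanishes by time

$$\sum_{j\ge0}\frac H{\sigma_0(2^{-j}\|v(0)\|)}\le\frac H{1-2^{-\lambda_1}}+\frac H{1-2^{-\lambda_2}}.$$

It remains zero by (30). During a halving that starts at $r$, the speed is at most $Cr\sigma_0(r)$, so $z$ moves by at most $CHr$. The total displacement is at most $C\|F(z(0))\|$, which proves Lyapunov stability. ∎

### A. Composite and linearly constrained problems

Consider minimizing $f(x)+g(Bx)$, where $f$ is convex with Lipschitz gradient and $g$ is proper, closed, and convex. For $\mu>0$, the proximal augmented Lagrangian flow [8] has the vector field

$$F(z)=\big(-\nabla f(x)-B^Tp,\ \mu(p-y)\big),\tag{33}$$

where $q=\operatorname{prox}_{\mu g}(Bx+\mu y)$ and $p=y+(Bx-q)/\mu$. The generalized Lagrangian flow of [9] for the constraint $Bx\le b$ is the case in which $g$ is the indicator function of $\{w:w\le b\}$ and $\mu$ is replaced by $1/\mu$.

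**Corollary 1.** *Let (33) satisfy (29); in particular, it suffices that its flow be globally exponentially stable. Then (27) reaches a saddle point in fixed time, for all $\lambda_1\in(0,1)$, $\lambda_2>0$, and positive coefficients.*

*Proof.* Direct calculation gives

$$\begin{aligned}-\langle\delta F,\delta z\rangle&=\langle\delta\nabla f,\delta x\rangle+\langle\delta p,\delta q\rangle+\mu\|\delta y-\delta p\|^2,\\ \delta F+(B^T\delta y,0)&=\big(-\delta\nabla f+B^T(\delta y-\delta p),\ -\mu(\delta y-\delta p)\big).\end{aligned}$$

Since $p\in\partial g(q)$, we have $\langle\delta p,\delta q\rangle\ge0$. If $\nabla f$ has modulus $L_f$, the Baillon–Haddad theorem [25] gives $\|\delta\nabla f\|^2\le L_f\langle\delta\nabla f,\delta x\rangle$. Thus (28) holds, and Theorem 4 applies. ∎

Both applications in [6, Sec. IV] therefore remain valid when each coordinate is scaled separately.

### B. Consensus optimization

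Let the agents of a connected undirected graph minimize $\sum_if_i(x)$ over $x\in\mathbb R^d$, where only agent $i$ knows $f_i$. Local scaling of the algorithm in [10] gives

$$\dot x_i=-\Phi_i\Big(\nabla f_i(x_i)+\sum_{j\sim i}(x_i-x_j+y_i-y_j)\Big),\qquad\dot y_i=\Phi_i\Big(\sum_{j\sim i}(x_i-x_j)\Big).\tag{34}$$

**Corollary 2.** *Let each $f_i$ be convex with Lipschitz gradient, and let $\sum_if_i$ be strongly convex with minimizer $x^\star$. Under (34), all $x_i$ equal $x^\star$ after a time that is bounded independently of the initial conditions.*

*Proof.* Let $B$ be the Kronecker product of the graph Laplacian with $I_d$, and let $f(x)=\sum_if_i(x_i)$. Then $F=(-\nabla f(x)-Bx-By,\ Bx)$ and

$$-\langle\delta F,\delta z\rangle=\langle\delta\nabla f,\delta x\rangle+\langle B\delta x,\delta x\rangle.$$

The right side controls both $\|\delta\nabla f\|^2$ and $\|B\delta x\|^2$, so (28) holds. The equilibrium set is

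$$E=\{(\mathbf 1\otimes x^\star,y):By=-\nabla f(\mathbf 1\otimes x^\star)\}\ne\emptyset.$$

Let $\bar x$ be the average of the $x_i$. Connectivity gives $\|x-\mathbf 1\otimes\bar x\|\le C\|Bx\|\le C\|F\|$. Summing the primal blocks of $F$ then gives $\|\sum_i\nabla f_i(\bar x)\|\le C\|F\|$, so $\|\bar x-x^\star\|\le C\|F\|$. Finally, the primal part of $F$ gives $\|By+\nabla f(\mathbf 1\otimes x^\star)\|\le C\|F\|$. These bounds imply (29), and Theorem 4 applies. ∎

**Remark 3.** Algorithm (34) is continuous and time invariant. It requires no Hessians, no special initialization, and no knowledge of the graph size or the problem constants.

## V. Examples

*1) A power gain can destabilize a convex algorithm.* Let $\sigma(s)=s^{-\lambda}$ with any $\lambda\in(0,1)$, and take two scalar agents. Set $w=(1,2)$ and $v=(1,2^{1-\lambda})$, and define $A$ by $Av=w$ and $Aw=-2v-3w$.

Then $A=-S\operatorname{diag}(1,2)S^{-1}$ for a real matrix $S$. Thus $A=-PQ$, with the positive definite matrices $P=SS^T$ and $Q=S^{-T}\operatorname{diag}(1,2)S^{-1}$. Hence $\dot x=Ax$ is a preconditioned gradient flow for $\frac12x^TQx$.

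Nevertheless, $x(t)=r(t)v$ solves (4) whenever $r>0$ and $\dot r=r^{1-\lambda}$. These solutions start arbitrarily close to the minimizer and diverge. By Theorem 3, the gain $1+\ln^2s$ makes the same algorithm locally finite-time stable.

*2) The term $\ln N$ in (11) is necessary.* Place scalar agents on a complete $16$-ary tree of depth $K$, with

$$F_i(x)=-x_i+\tfrac18\sum_{j\text{ child of }i}x_j.$$

The coupling has norm $1/2$, so $U=\|x\|$ is a certificate with $\kappa=3$ for every $K$. Take a power gain to which Theorem 1 applies, and start from $x(0)=\mathbf 1$. There is a solution with a common value $\xi_l$ at each depth $l$, where

$$\dot\xi_l=\Phi(2\xi_{l+1}-\xi_l),\qquad\xi_{K+1}=0.$$

All $\xi_l$ remain nonnegative. For $l<K$, the value $\xi_l$ cannot fall below $1$ until $\xi_{l+1}$ has reached $1/2$. Since $\dot\xi_l\ge-(\eta_1+\eta_2)$ whenever $\xi_l\le1$, each depth adds a delay of at least $1/(2(\eta_1+\eta_2))$. Therefore

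$$\bar T\ge\frac{K+1}{2(\eta_1+\eta_2)}\ge\frac{\log_{16}N}{2(\eta_1+\eta_2)}.$$

## VI. Conclusion

Every Lipschitz, globally exponentially stable network can be made fixed-time stable without additional states or communication. The critical exponent for power gains is of order $1/(\kappa\min\{\ln N,\kappa\ln\Delta\})$, and slow variation together with an integral condition characterizes the gains that work locally for all systems. Augmented Lagrangian flows that satisfy an error bound allow arbitrary exponents.

We have not optimized the absolute constants, and the settling-time bound in Theorem 4 is not explicit. The counterexamples in Theorems 2 and 3 use vector-valued agents; we have not determined whether the same conditions are necessary when all agents are scalar. All results concern continuous time, and discretization requires a separate analysis.
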